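# Thermodynamic costs of Turing machines with bounded local interactions

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the idealized thermodynamics of Turing machines, heat is needed only to discard information, and running time is free. We ask what remains of this picture when the machine is a Markov jump process on a lattice strip of width $L$, in which every site fluctuates with finite-range rates that are bounded above and below. We show that the answer is set by $L$. Under arbitrary driving, with or without detailed balance, the mean heat is at least $e^{-CL}$ times the duration times the mutual information between input and output, less the entropy capacity of the strip. The constant $C$ does not depend on the length of the strip. Conversely, two-body interactions of fixed range and strength, varied slowly by an ideal external controller, can apply $T$ reversible gates to $m$ bits with error and total heat at most $e^{-L/2}$, provided that $mT\le e^{L/10}$ and $L$ exceeds a constant. On any finite set of inputs, the same interactions approximate every heat function allowed by the second law. These bounds determine which decision problems, among those with both answers at every input length, can be solved with polynomial heat by uniform machines of polynomial length and unlimited duration. They are the problems in $\mathsf{BPP}$ at logarithmic width, and those in $\mathsf{PSPACE}$ at polynomial width.

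## I. Introduction

The minimal heat released by a computer has been debated since the first computers were built. Von Neumann proposed a cost of the order of the thermal energy for each elementary operation [1]. Landauer and Bennett argued that only discarding information has an unavoidable cost [2–4], so that a slow, logically reversible machine can take any number of steps on almost no heat. Critics have repeatedly questioned whether this conclusion survives when the machine must also withstand thermal fluctuations [5, 6].

Kolchinsky and Wolpert [7] gave the Landauer–Bennett picture an exact form for Turing machines (TMs). They described a physical realization of a map $f$ by its *heat function* $Q(x)$, the expected heat released on input $x$. With heat measured in units of the thermal energy, they showed that $G$ is the heat function of some realization if and only if

$$\sum_{x:f(x)=y}e^{-G(x)}\le 1\qquad\text{for all }y. \tag{1}$$

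Running time does not appear in this condition. For both realizations of a universal TM that they studied, the least heat needed to produce an output, its *thermodynamic complexity*, is bounded by a constant.

Their construction may apply any Hamiltonian, and it may forbid transitions outright. They left open how heat depends on the number of steps when interactions are local. They also asked whether complex heat functions require physically complex driving, such as many-body interactions.

In this paper we answer both questions for machines made of locally interacting parts with finite energy barriers. No transition of such a part can be switched off. Information survives only if it is protected collectively or repaired continually.

### A. Summary of results

We model the tape as a lattice strip of width $L$. Each site has finitely many states, and it changes state at rates that are bounded above and below and depend only on nearby sites. We obtain three results.

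(1) *Narrow tapes pay for time.* In a run of duration $\tau$ on $N$ sites with $q$ states each,

$$\langle Q\rangle\ \ge\ e^{-CL}\,\tau\, I(X;Y)-N\ln q, \tag{2}$$

where $X$ is the input and $Y$ is the output (Theorem 1 and Corollary 2). This holds for every encoding and every driving protocol, including nonconservative ones. At fixed width, the entropy produced in generating an output grows with the duration times the Kolmogorov complexity of that output, given a description of the process.

(2) *Logarithmic width removes this cost.* With eight states per site and two-body interactions of fixed range and strength, $T$ reversible gates on $m$ bits can be run with error and total heat at most $e^{-L/2}$, once $L\ge\max\{10\ln(mT),L_0\}$ for an absolute constant $L_0$ (Theorem 3). On a sufficiently large strip, the same interactions approximate any $G$ that obeys Eq. (1), on any finite set of inputs (Corollary 4).

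(3) *Width is the logarithm of affordable computing time.* Let $w(n)$ lie between $\log n$ and a polynomial. Uniform machines of width $O(w)$, polynomial length and heat $2^{O(w)}$ decide the same problems as probabilistic TMs with time $2^{O(w)}$ and polynomial space, however long they are allowed to run (Theorem 5). This is stated for problems in which both answers occur at each input length.

Two assumptions should be kept in mind. The lower bound requires all sites to remain thermally active, so it does not cover tapes that can be frozen perfectly. The upper bound uses an exact external protocol of duration $e^{O(L)}$. That protocol never observes the machine or its input, and the cost of generating it is not counted, as is also the case in [7].

Section II defines the model, and Sections III–V state the results. The longer proofs are in the appendices.

### B. Prior work on heat and reliability

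Zurek's algorithmic bound on heat [8] has been made precise and extended in [7, 9, 10]. These bounds concern lost information and do not grow with duration. The same accounting has been applied gate by gate to circuits [11]. Stochastic models of reversible TMs [12] exclude transitions that leave the computational path, and the classical proposals for dissipationless logic [13] suppress errors by raising the barrier of each device. We keep all microscopic energy scales fixed.

Another line of work takes the noise as given [14–16]. The closest result to Eq. (2) is due to Tanabe [16], who finds the dissipation rate needed to store information against a separate channel of independent symmetric noise. That model excludes protection by the energy landscape, which is the mechanism at issue here. Gács showed that one-dimensional systems with positive local rates can remember and compute reliably [17], so Eq. (2) cannot be derived from loss of memory. Periodically driven Hamiltonians are known to simulate probabilistic cellular automata [18], while our concern is the heat of such a simulation. Gopalakrishnan [19] studies the entropy production of steady states that are not locally Gibbs, and notes that exact detailed balance with positive local rates forces a local Hamiltonian. Lemma 6 can be read as a quantitative form of that fact, valid for all distributions.

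Our proofs use several established ideas. Logarithmic Sobolev inequalities for one-dimensional Gibbs measures are known [20], and we prove a version that tracks the width. Appendix B uses Peierls' argument [21] and the Jerrum–Sinclair encoding of paths [22]. Relaxation within one Ising phase was shown to be much faster than relaxation between phases by Martinelli [23]. Applying a gate by slowly deforming the Hamiltonian of a code is an idea from holonomic quantum computation [24].

### C. Notation

Heat and energy are in units of the thermal energy. We write $S$ for Shannon entropy, $D$ for relative entropy and $I$ for mutual information, all in nats. Total variation distance is written $\|p-p'\|$, and conditional prefix Kolmogorov complexity is written $K(\cdot|\cdot)$. Lattice distances use the maximum norm. We write $s\sim s'$ if two configurations differ at exactly one site, and sums over $s\sim s'$ run over ordered pairs.

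## II. Physical setup

### A. Bounded local processes

Consider the strip $\{1,\dots,\ell\}\times\{1,\dots,L\}$, which has $N=\ell L$ sites. Each site holds a symbol from $\{0,\dots,q-1\}$. A *bounded local process* with *hardware constants* $(q,R,\delta)$, where $R\ge1$ and $\delta>0$, is a Markov jump process on a time interval $[0,\tau]$ whose jumps change one site at a time. Its rates $W_t(s,s')$ are piecewise continuous in $t$ and obey two conditions:

1. $\delta\le W_t(s,s')\le1$ whenever $s\sim s'$.
2. $W_t(s,s')$ depends on $s$ and $s'$ only within distance $R$ of the changed site.

The rates may otherwise vary freely in space and time. They need not derive from an energy function. By local detailed balance [25], a jump releases heat

$$A_t(s,s')=\ln\frac{W_t(s,s')}{W_t(s',s)}. \tag{3}$$

An example is the Metropolis dynamics $W_t(s,s')=\min\{1,e^{H_t(s)-H_t(s')}\}$ of a Hamiltonian with bounded finite-range interactions.

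The rate of entropy production (EP) in a distribution $p$ is

$$\sigma_t(p)=\frac12\sum_{s\sim s'}\big[p(s)W_t(s,s')-p(s')W_t(s',s)\big]\ln\frac{p(s)W_t(s,s')}{p(s')W_t(s',s)}. \tag{4}$$

### B. Realizations of a computation

An input $x$ is encoded as an initial distribution $p^x_0$, which evolves into $p^x_t$. The rates do not depend on $x$. The output $Y$ is a fixed function of the final configuration, and its distribution on input $x$ is $p_{Y|x}$.

The heat function $Q(x)$ is the expected sum of Eq. (3) over all jumps. The EP of the run on input $x$ is

$$\Sigma(x)=\int_0^\tau\sigma_t(p^x_t)\,dt=Q(x)+S(p^x_\tau)-S(p^x_0). \tag{5}$$

Thus $Q(x)\ge\Sigma(x)-N\ln q$. If the run leaves no extra entropy in the machine, as for the deterministic realizations in [7], then $Q(x)\ge\Sigma(x)$.

## III. Lower bound on heat

### A. Entropy production and memory

Our first result says that at each instant there is essentially one distribution in which a narrow strip can avoid dissipating.

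**Theorem 1.** *For all hardware constants there is a $C$ with the following property. For every bounded local process of width $L$ and any length, there are distributions $\pi_t$, determined by $W_t$ alone, such that*

$$\sigma_t(p)\ \ge\ \alpha\,D(p\Vert\pi_t)\quad\text{for all }p\text{ and }t,\qquad\text{where }\alpha=e^{-CL}. \tag{6}$$

The proof is in Appendix A. Under detailed balance, $\pi_t$ is the Gibbs distribution. In general it is the Gibbs distribution of a local Hamiltonian built from the rates, and it need not be stationary. A process may therefore stay far from $\pi_t$ indefinitely, but it produces entropy for as long as it does so.

**Corollary 2.** *For each bounded local process and output function there is a distribution $\nu$ over outputs, independent of the encoding, such that*

$$\Sigma(x)\ge\alpha\tau\,D(p_{Y|x}\Vert\nu)\qquad\text{for all }x. \tag{7}$$

*For any distribution of inputs, $\langle\Sigma(X)\rangle\ge\alpha\tau I(X;Y)$, and Eq. (2) holds.*

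*Proof.* Let $\nu_t$ be the output distribution when the process is started at time $t$ in $\pi_t$. Data processing gives $D(p^x_t\Vert\pi_t)\ge D(p_{Y|x}\Vert\nu_t)$. Integrate Eq. (6) and use convexity, with $\nu=\tau^{-1}\int_0^\tau\nu_t\,dt$. The last claim follows from $\langle D(p_{Y|X}\Vert\nu)\rangle\ge I(X;Y)$ and Eq. (5). ∎

Both results remain true if further transitions of any range and speed are added, or if a transition is split among several reservoirs. Either change can only increase $\sigma_t$.

### B. Thermodynamic complexity

Suppose that input $x$ produces output $y$ with probability at least $2/3$. Then $D(p_{Y|x}\Vert\nu)\ge-\frac23\ln\nu(y)-\ln2$.

Suppose also that the protocol is piecewise constant, and that a program $\mathcal P$ computes the dimensions, switching times, rates and output function. Then $\nu$ is computable from $\mathcal P$, and the coding theorem [26] gives $K(y|\mathcal P)\le-\log_2\nu(y)+O(1)$. Therefore

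$$\Sigma(x)\ \ge\ \alpha\tau\Big[\tfrac{2\ln2}{3}\,K(y|\mathcal P)-O(1)\Big]. \tag{8}$$

This holds for every input that produces $y$, including one that already contains $y$. It also bounds the heat whenever the run leaves no extra entropy behind. Thus, at fixed width and for durations $\tau\ge1$, the thermodynamic complexity of an output is no longer bounded by a constant.

### C. Reversing a string

As an example, fix $L$ and take a strip made of $n$ squares of side $L$. Encode an $n$-bit input by starting from a fixed distribution and permuting the symbols in square $k$ when $x_k=1$. Output bit $k$ is read from square $k$. The task is to reverse the string, with error at most $1/3$ on every input. This map is logically reversible, so Eq. (1) allows zero heat.

Couple the runs on two inputs that differ only in the first bit, using the same Poisson clocks and acceptance variables. A discrepancy can reach the last square only along a time-ordered chain of at least $r=\lceil(n-2)L/R\rceil$ clock rings, each within distance $R$ of the previous one. This has probability at most $L^2(C'\tau)^r/r!$, where $C'$ depends only on $q$ and $R$. The last output bits must differ with probability at least $1/3$, so $\tau=\Omega(n)$.

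For uniform inputs, Fano's inequality gives $I(X;Y)=\Omega(n)$. Since $N=O(n)$, Eq. (2) gives $\langle Q\rangle=\Omega(n^2)$.

## IV. Ising realization

### A. Running a program

We now show that the exponential dependence on $L$ in Theorem 1 cannot be avoided. A *program* on $m\ge3$ bits is a sequence of operations of two kinds, each of which has a *price*:

- A *gate* applies a permutation of $\{0,1\}^3$ to three of the bits. Its price is zero.
- A *reset* with parameter $\lambda$ replaces one bit $b$ by a fresh random bit $b'$, with $\Pr(b'=0)/\Pr(b'=1)=e^\lambda$. Its price is $\lambda(b-b')$.

For an initial string $z$, let $P(z'|z)$ be the distribution of the final string, and let $\mathrm{price}(z)$ be the expected total price.

**Theorem 3.** *There are absolute constants $\delta>0$ and $L_0$ for which the following holds. Let $L\ge L_0$, and take any program of $T$ operations on $m$ bits, with $mT\le e^{L/10}$ and $|\lambda|\le L/2$ in all resets. Then there is a bounded local process on the $mL\times L$ strip, with hardware constants $(8,2,\delta)$ and duration $e^{O(L)}$, and there are encodings $\mu_z$, such that for every $z$*

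$$\Big\|p^z_\tau-\sum_{z'}P(z'|z)\mu_{z'}\Big\|\le e^{-L/2},\qquad |Q(z)-\mathrm{price}(z)|\le e^{-L/2}. \tag{9}$$

*The process is the Metropolis dynamics of a time-dependent Hamiltonian with one-site and two-site terms, which begins and ends at the same Hamiltonian $H_*$. The $\mu_z$ depend only on $z$ and $L$, and they all have the same energy and entropy. Under $\mu_z$, the bit $z_k$ is recovered by a majority vote in square $k$.*

The proof is in Appendix B. Each bit is stored as the phase of a low-temperature Ising square. Two more squares form a head, which is carried along the tape by changing couplings one site at a time. The key estimate is that equilibration within a phase takes a time $e^{O(L)}$ whose exponent does not depend on the coupling strength, whereas the exponent of the lifetime grows with that strength. At a sufficiently strong fixed coupling, the protocol can be slow compared with the first time and fast compared with the second.

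The protocol consists of one fixed piece for each operation. A step of a logically reversible TM on a bounded tape is a fixed sequence of gates, so such a TM is run step by step by a periodic protocol. The required width is logarithmic in the tape length and the number of steps.

### B. Achievable heat functions

**Corollary 4.** *Let $f$ map a finite set $\mathcal X$ of binary strings to binary strings, let $G:\mathcal X\to\mathbb R$ obey Eq. (1), and let $\epsilon>0$. On a sufficiently large strip, some process of the form in Theorem 3 replaces each $x\in\mathcal X$ by $f(x)$ and restores all auxiliary bits, with error at most $\epsilon$ and with $|Q(x)-G(x)|\le\epsilon$.*

The proof is in Appendix C, and it is effective when $f$ and $G$ are computable. The corollary applies in particular to the coin-flipping and dominating heat functions of [7], restricted to any finite set of halting inputs. The complexity of $f$ and $G$ affects the size of the strip and the schedule. It places no demand on the range or strength of the interactions, or on the number of sites that they couple.

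## V. Heat vs. width tradeoff

We now combine the two bounds. Let $w(n)$ be an integer function, computable in time polynomial in $n$, with $\log_2(n+1)\le w(n)\le\mathrm{poly}(n)$.

A *uniform family of width $O(w)$* has one bounded local process for each input length $n$. The hardware constants are fixed, the width is $L=O(w(n))$, and the length is polynomial in $n$ and at least $nL$. We require the following.

- The input is written on a background distribution that does not depend on $x$, by applying a fixed permutation of symbols throughout square $k$ when $x_k=1$.
- The output is the majority, over the last square, of a fixed binary function of the symbol.
- The duration is an integer, and the rates are constant on unit time intervals.
- The dimensions are computable in polynomial time. The background can be sampled to within $1/100$ in time $2^{O(w)}$ and polynomial space. The protocol up to time $\min\{t,\tau\}$ can be listed to precision $\epsilon$ in time $\mathrm{poly}(2^w,t,1/\epsilon)$ and space $\mathrm{poly}(n,\log t,\log(1/\epsilon))$.

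The duration is not restricted.

**Theorem 5.** *Let $\mathcal L$ be a language that contains some, but not all, strings of each length $n\ge1$. The following are equivalent, where the error is at most $1/3$ in each case.*

1. *A uniform family of width $O(w)$ decides $\mathcal L$ with $Q(x)\le2^{O(w(n))}$ on all inputs.*
2. *A uniform family of width $O(w)$ decides $\mathcal L$ with $|Q(x)|\le2^{-w(n)}$ on all inputs.*
3. *A probabilistic TM decides $\mathcal L$ in time $2^{O(w(n))}$ and polynomial space.*

The proof is in Appendix D. The condition on $\mathcal L$ is mild, since any language can be replaced by $\{01x:x\in\mathcal L\}\cup\{1^n:n\ge1\}$.

Logarithmic width gives $\mathsf{BPP}$, and polynomial width gives $\mathsf{PSPACE}$. Thus, unless $\mathsf{BPP}=\mathsf{PSPACE}$, a uniform family of fixed width needs superpolynomial heat to decide a $\mathsf{PSPACE}$-complete language of this kind, however slowly it runs. A planar machine of polynomial area decides the same language with exponentially little heat.

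## VI. Discussion

Both sides of the old debate are correct for suitable machines. When all parts fluctuate and the tape has fixed width, there is a cost proportional to running time, which logical reversibility does not remove. When the width may grow logarithmically with the size of the computation, that cost can be made negligible, and every heat function allowed by Eq. (1) can be approached.

Several questions remain. The constants in our two exponents are far apart. The Ising realization relies on exact spin-flip symmetries, and it would be useful to replace it with a memory that tolerates generic perturbations, such as that of [27]. We have not treated a tape that fluctuates only near the head. Finally, Theorem 5 relates heat to computing time up to a polynomial, and we do not know whether the relation is nearly linear at fixed width.

## Appendix A: Proof of Theorem 1

Fix a time and drop it from the notation. In this appendix, constants depend only on $(q,R,\delta)$.

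Order the sites from $1$ to $N$. Let $s^{[k]}$ agree with $s$ on the first $k$ sites and equal $0$ elsewhere. With the convention $A(s,s)=0$, define

$$H(s)=-\sum_{k=1}^N A\big(s^{[k-1]},s^{[k]}\big),\qquad \pi(s)\propto e^{-H(s)}. \tag{A1}$$

The $k$th term has absolute value at most $\ln(1/\delta)$, and it depends only on sites within distance $R$ of site $k$. Under detailed balance the sum telescopes, and $H$ is the energy up to a constant. For a function $g$ on configurations, let

$$\mathcal E(g)=\sum_{s\sim s'}\pi(s')\,[g(s')-g(s)]^2,\qquad \mathrm{Ent}(g^2)=\langle g^2\ln g^2\rangle_\pi-\langle g^2\rangle_\pi\ln\langle g^2\rangle_\pi .$$

For $g=\sqrt{p/\pi}$ we have $\mathrm{Ent}(g^2)=D(p\Vert\pi)$. Theorem 1 therefore follows from the next two lemmas.

**Lemma 6.** *There is a constant $C_1$ such that $\mathcal E(\sqrt{p/\pi})\le C_1\sigma(p)$ for all $p$.*

*Proof.* Put $\psi=\sqrt p$ and $g=\sqrt{p/\pi}$, and define

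$$d(s,s')=\psi(s')-e^{A(s,s')/2}\psi(s).$$

Applying $(a-b)\ln(a/b)\ge4(\sqrt a-\sqrt b)^2$ to Eq. (4) gives

$$\sigma(p)\ge2\sum_{s\sim s'}W(s',s)\,d(s,s')^2\ge2\delta\sum_{s\sim s'}d(s,s')^2. \tag{A2}$$

Let $s$ and $s'$ differ at site $i$, and let $B$ be the set of sites within distance $2R$ of $i$. We join $s$ to $s'$ by a detour $\gamma_0,\dots,\gamma_r$. First set the sites of $B$ to $0$ in decreasing order. Then give them their values in $s'$ in increasing order. Omit steps that change nothing, so that $r\le2|B|$.

We claim that the heat along the detour is exactly $H(s)-H(s')$. If site $k\in B$ is farther than $R$ from $i$, then its clearing step and its filling step are reverses of each other and see the same neighborhood. Their heats cancel. If $k$ is within distance $R$ of $i$, then its whole neighborhood lies in $B$, and the two steps contribute

$$-A\big(s^{[k-1]},s^{[k]}\big)+A\big(s'^{[k-1]},s'^{[k]}\big).$$

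These are the only terms of Eq. (A1) that can differ between $s$ and $s'$, which proves the claim.

Write $A_j=A(\gamma_{j-1},\gamma_j)$. Telescoping gives

$$\sqrt{\pi(s')}\,[g(s')-g(s)]=\psi(s')-e^{[H(s)-H(s')]/2}\psi(s)=\sum_{j=1}^r e^{(A_{j+1}+\dots+A_r)/2}\,d(\gamma_{j-1},\gamma_j).$$

The number of terms and their coefficients are bounded by constants. Moreover, a given step occurs in boundedly many detours, because it fixes $i$ to within distance $2R$, and fixes $s$ and $s'$ outside $B$. Square this identity, apply the Cauchy–Schwarz inequality, sum over $s\sim s'$, and use Eq. (A2). ∎

**Lemma 7.** *There is a constant $C_2$ such that $\mathrm{Ent}(g^2)\le e^{C_2L}\mathcal E(g)$ for all $g$.*

*Proof.* Divide the strip into blocks of $2R$ columns, the last of which may be shorter. Each term of $H$ involves at most two adjacent blocks. Under $\pi$, the block values $u_1,u_2,\dots$ therefore form a Markov chain. Call its transition probabilities $P_k$, using a fixed dummy value for $u_0$.

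A block has $M_k\le q^{2RL}$ values and enters at most $4RL$ terms of $H$. Given all other blocks, each of its values has probability at least

$$2\eta:=q^{-2RL}\delta^{8RL}.$$

It follows that $P_k\ge2\eta$ and $M_k\le1/(2\eta)$.

Generate the chain as $u_k=\Phi_k(u_{k-1})$, using independent random maps. With probability $\eta M_k$, the map $\Phi_k$ is marked as a *renewal* and is a uniformly chosen constant map. Otherwise its values at different arguments $a$ are independent, with laws $[P_k(a,\cdot)-\eta]/(1-\eta M_k)$. Every possible marked or unmarked map has probability at least $\eta^{1/\eta}$.

We use two standard facts. On a finite probability space whose smallest atom is $p_*$, one has $\mathrm{Ent}(F^2)\le[2+\ln(1/p_*)]\,\mathrm{Var}(F)$ [28]. On a product space, $\mathrm{Ent}$ is at most the sum of the expected entropies in the separate coordinates [29]. Together these give

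$$\mathrm{Ent}(g^2)\le\eta^{-2}\sum_k\mathbb E\big[g(u)-g(u^{(k)})\big]^2, \tag{A3}$$

where $u^{(k)}$ is the sequence obtained by resampling $\Phi_k$ alone.

Fix $k$ and write $u'=u^{(k)}$. For $j\ge k-1$, define the spliced sequences

$$v^j=(u'_1,\dots,u'_j,u_{j+1},u_{j+2},\dots).$$

They lead from $u$ to $u'$. For $j\ge k$, the sequences $v^{j-1}$ and $v^j$ differ at most in block $j$. They can differ only on the event $E_j$ that none of $\Phi_{k+1},\dots,\Phi_j$ is a renewal.

For every configuration $v$,

$$\Pr(E_j,\ v^j=v)\le\eta^{-1}(1-\eta)^{j-k}\,\pi(v). \tag{A4}$$

To see this, note that $u'$ has law $\pi$, and that a given transition occurs without a renewal with probability $P_i-\eta\le(1-\eta)P_i$. Given the maps up to index $j$, the rest of $u$ is the chain started from $u_j$. Its law is at most $\eta^{-1}$ times the law of the chain started from $v_j$.

Let $\Delta_j(v)$ be the sum of $[g(v)-g(v')]^2$ over all $v'$ that agree with $v$ outside block $j$, and put $\rho=\sqrt{1-\eta}$. The Cauchy–Schwarz inequality with weights $\rho^{j-k}$, followed by Eq. (A4), gives

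$$\mathbb E[g(u)-g(u')]^2\le\frac1{1-\rho}\sum_{j\ge k}\rho^{k-j}\,\mathbb E\big[1_{E_j}\Delta_j(v^j)\big]\le\frac{1}{\eta(1-\rho)}\sum_{j\ge k}\rho^{j-k}\langle\Delta_j\rangle_\pi .$$

Sum over $k$ and use $1-\rho\ge\eta/2$. Equation (A3) becomes $\mathrm{Ent}(g^2)\le4\eta^{-5}\sum_j\langle\Delta_j\rangle_\pi$.

Finally, carry out each change of a block one site at a time. This takes at most $2RL$ steps, the probabilities along the way differ by a factor of at most $\eta^{-1}$, and each step serves at most $\eta^{-2}$ pairs. Hence $\sum_j\langle\Delta_j\rangle_\pi\le2RL\,\eta^{-3}\mathcal E(g)$. Since $\eta^{-1}=e^{O(L)}$, the lemma follows. ∎

## Appendix B: Proof of Theorem 3

We make no attempt to optimize constants. Set

$$\kappa=33000,\qquad J_0=10(2\kappa+40),\qquad J=10(2\kappa+240J_0+40),\qquad\delta=e^{-12J-1}.$$

Throughout, $L$ exceeds a sufficiently large absolute constant. In particular, $N=mL^2\le e^{L/5}$.

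### 1. Frames and valleys

Each site holds one *tape bit* and two *head bits*. Let $\Pi=\{1,\dots,L\}^2$, regarded as a grid graph. A *sheet* is a function $\Pi\to\{0,1\}$.

A *frame* is a rule for reading $m$ tape sheets and two head sheets from a configuration. It first applies a permutation of $\{0,1\}^3$ at each site, which may depend on the site. Tape sheet $k$ is then read from the tape bits of square $k$. Entry $(a,b)$ of the two head sheets is read from the head bits at site

$$\big(a+o+\varepsilon(a,b),\ b\big),$$

where $o$ is an integer offset and $\varepsilon(a,b)\in\{0,1\}$ is nondecreasing in $a$. The head bits that are not read are *idle*. A frame is thus a bijection between configurations and lists of sheets and idle bits. Adjacent entries of a sheet are read from sites at distance at most $2$.

The sheets are divided into *groups*. Each sheet is a group by itself, except that the head sheets may form a triple with a tape sheet when they lie exactly over its square. The joint value $u_\Gamma(p)$ of group $\Gamma$ at position $p\in\Pi$ is always read from one site.

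A Hamiltonian is *admissible* if its Metropolis rates are at least $\delta$ and it has the form

$$H=\sum_\Gamma\ \sum_{\text{edges }\{p,p'\}}V_\Gamma\big(u_\Gamma(p)\oplus u_\Gamma(p')\big)+U. \tag{B1}$$

Here $|U|\le L$, $V_\Gamma(0)=0$, and $j_\Gamma\le V_\Gamma(v)\le3j_\Gamma$ for $v\neq0$, with *strengths* $j_\Gamma\in[J_0,J]$.

Assign an intended bit to each sheet, and call an entry *wrong* if it differs from that bit. The *valley* of this assignment is the set of configurations in which every column of every sheet has at most $L/4$ wrong entries. Its *core* is defined in the same way with $L/20$. An *open valley* is obtained by dropping the constraint on one sheet that forms a group by itself. We call the other groups *constrained*.

### 2. A Peierls estimate

For a function $u$ on $\Pi$, let $\mathrm{dev}(u)$ be the least $h$ such that, for some value $a$, every column of $u$ has at most $h$ entries different from $a$.

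**Lemma 8.** *Let $u:\Pi\to\{0,1\}^r$, with $r\le3$, have probability proportional to $\exp[-\sum_{\{p,p'\}}V(u(p)\oplus u(p'))]$. Suppose that $V(0)=0$ and $V(v)\ge j\ge12$ for $v\ne0$. Then, for $0<h<L/2$,*

$$\Pr[\mathrm{dev}(u)>h]\le e^{11L-jh/2}.$$

*Proof.* Call an edge *broken* if $u$ differs at its ends. Call two edges adjacent if they border a common unit square, so that each edge has at most six neighbors. A *ladder* is the set of $3L-2$ edges with both ends in two consecutive columns. Fix a ladder, and let $E$ be the union of the connected components of broken edges that meet it.

The broken edges of any unit square are either all in $E$ or all outside $E$. The increments of $u$ on $E$, extended by zero, therefore sum to zero around every unit square. Hence they are the increments of a function $v$, which we normalize by $v(1,1)=0$.

The map $u\mapsto u\oplus v$ lowers the energy by at least $j|E|$. It is injective once $E$ and the increments on $E$ are specified. A given set $E$ therefore occurs with probability at most $(7e^{-j})^{|E|}$.

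In a graph of maximum degree six, at most $(6e)^n$ connected sets of size at most $n$ contain a given vertex. The union of $E$ and the ladder is connected, so there are at most $2^{3L}(6e)^{3L+k}$ candidates for $E$ of size $k$. The probability that $|E|>h$ for some ladder is then at most

$$L(12e)^{3L}\sum_{k>h}(42e^{1-j})^k\le e^{11L-jh/2}.$$

Suppose instead that $|E|\le h$ for every ladder. For a given ladder, $v$ is constant on some column and on all but at most $h$ rows. These rows share one value, because they all cross that column. On the ladder, $u$ and $v$ differ by a constant. Thus both columns of the ladder have at most $h$ entries of $u$ that differ from a common value $a$. Since $h<L/2$, this value is the majority of each of the two columns, and so it is the same for all ladders. ∎

Now let $H$ be admissible, let $\Omega$ be a valley or an open valley, and let $\mu$ be the Gibbs distribution of $H$ restricted to $\Omega$. When $U=0$, the groups are independent. By symmetry and Lemma 8, each group then satisfies its valley constraint with probability at least $1/16$ before the restriction. Restoring $U$ changes probabilities under $\mu$ by a factor of at most $e^{2L}$. Hence

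$$\mu[\mathrm{dev}(u_\Gamma)>h]\le e^{14L-j_\Gamma h/2}\qquad(0<h<L/2). \tag{B2}$$

If a constrained group has deviation at most $L/4$, then the value $a$ in the definition of $\mathrm{dev}$ is its intended value. Define

$$\mathcal G=\{s\in\Omega:\ \mathrm{dev}(u_\Gamma)\le40L/j_\Gamma\text{ for all }\Gamma\}.$$

Equation (B2) gives

$$\mu(\Omega\setminus\mathcal G)\le(m+2)e^{-6L}. \tag{B3}$$

For a valley, $\mathcal G$ lies in the core. For an open valley, it lies in the union of the cores of the two valleys obtained by assigning a bit to the open sheet.

### 3. Relaxation within a valley

**Lemma 9.** *Let $H$ be admissible, and consider either of two cases:*

*(a) $\Omega$ is a valley, and $\beta=\kappa$.*

*(b) $\Omega$ is an open valley, the open sheet has strength $J_0$, all other groups have strength $J$, and $\beta=\kappa+120J_0$.*

*Start the Metropolis dynamics of $H$ in any distribution $p_0\le e^{3L}\mu$. If $t$ lies between $e^{(2\beta+12)L}$ and twice that value, then $\|p_t-\mu\|\le e^{-2L}$.*

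*Proof.* First suppress all jumps that leave $\Omega$. The resulting dynamics is reversible for $\mu$, so the density $\phi_t$ of its law with respect to $\mu$ stays below $e^{3L}$. The Dirichlet form of $\phi_t$ is nonincreasing, and its time integral is at most $\frac12\langle\phi_0^2\rangle_\mu\le\frac12e^{3L}$. Let $|\nabla\phi_t|(s)$ be the largest change in $\phi_t$ under one jump from $s$ within $\Omega$. Since all rates are at least $\delta$,

$$\langle|\nabla\phi_t|^2\rangle_\mu\le e^{3L}/(\delta t). \tag{B4}$$

Order the sites column by column. For $s,s'\in\mathcal G$, let $\zeta_k$ agree with $s'$ on the first $k$ sites and with $s$ elsewhere. Let $\xi_k$ be the opposite splice. Each entry of a sheet is read from one site, so each column of a constrained sheet has at most $L/10$ wrong entries in either splice. Thus $\zeta_k,\xi_k\in\Omega$. We claim that

$$H(\zeta_k)+H(\xi_k)-H(s)-H(s')\le\beta L. \tag{B5}$$

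The term $U$ contributes at most $4L$. An edge can contribute only if its ends are read from opposite sides of the splice. Such ends lie in five columns of the strip, and hence in at most 17 columns of sheets.

An edge of a constrained group contributes at most $6j_\Gamma$, and it contributes nothing unless one of its ends is wrong in $s$ or $s'$. Each column has at most $80L/j_\Gamma$ such ends, and each end belongs to at most four edges. The total from constrained groups is therefore at most $17\cdot80\cdot4\cdot6\,L=32640L$, whatever the strengths. An open sheet adds at most $5L\cdot4\cdot6J_0$. This proves Eq. (B5).

For fixed $k$, the map $(s,s')\mapsto(\zeta_k,\xi_k)$ is injective. Also $\zeta_0=s$ and $\zeta_N=s'$. Equation (B5) then gives

$$\sum_{s,s'\in\mathcal G}\mu(s)\mu(s')|\phi_t(s)-\phi_t(s')|\le Ne^{\beta L}\langle|\nabla\phi_t|\rangle_\mu .$$

The total variation distance from $\mu$ is at most half the same sum taken over all $s,s'\in\Omega$. By Eqs. (B3) and (B4), it is at most

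$$(m+2)e^{-3L}+N\delta^{-1/2}e^{-9L/2}.$$

The true dynamics can be coupled to agree with the restricted one until it first leaves $\Omega$. A jump can leave only from a configuration in which some constrained group has deviation greater than $L/5$, and the total jump rate is at most $7N$. In both cases, every constrained group has strength at least $10(2\beta+40)$. By Eq. (B2), the probability of leaving before time $t$ is at most

$$7Nt\,e^{3L}(m+2)\,e^{14L-(2\beta+40)L}\le14N(m+2)e^{-11L}.$$

The sum of these errors is less than $e^{-2L}$. ∎

### 4. The protocol

The Hamiltonian $H_*$ uses the frame with identity permutations and with the head over square 1. All its groups are single sheets, with $V_\Gamma(1)=J$ and $U=0$. The encoding $\mu_z$ is its Gibbs distribution restricted to the valley with tape bits $z$ and head bits $00$. Flipping a whole sheet is a symmetry of $H_*$. All the $\mu_z$ therefore have the same energy, the same entropy and the same free energy $F_*$. Here the free energy of a valley $\Omega$ is $-\ln\sum_{s\in\Omega}e^{-H(s)}$.

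A *segment* is a straight line of admissible Hamiltonians with a fixed frame and grouping. We traverse it in equal instantaneous changes, whose number is between $e^L$ and $2e^L$. After each change we wait for an integer time allowed by Lemma 9(a). In every segment below, the two ends differ by at most $L^3$ on every configuration.

*Changing the frame at one position.* Suppose that two frames read the same entries except at one position, in at most three sheets. With the same $V_\Gamma$ and with $U=0$, their Hamiltonians differ by $O(J)\le L$. The line between them is thus a segment in the old frame. At its end we switch our description to the new frame, keeping the intended bits. This changes each count of wrong entries by at most one. Each of the two valleys therefore contains the core of the other.

*Moving the head.* To move one column to the right, change $\varepsilon(a,b)$ from 0 to 1 one position at a time, beginning with the rightmost column. Moving left is the reverse procedure.

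*Applying a permutation $g$ to the head bits and the tape bit beneath them.* Group the three sheets into a triple. Initially $V(v)=J|v|$, where $|v|$ is the Hamming weight. Deform $V$ along a segment to $J\,1[v\ne0]$. Next, change the permutation in the frame from the identity to $g^{-1}$, one site of the square at a time.

The interaction $J\,1[v\ne0]$ only tests whether neighboring triples are equal. After the last site, the Hamiltonian is therefore the same as in the identity frame. Switch the description back to that frame, and apply $g$ to the intended bits. Since $3L/20\le L/4$, each of the two valleys again contains the core of the other. Finally, deform $V$ back to $J|v|$.

*A gate.* Visit the first two target bits and swap them into the head. Apply the gate over the third target bit. Swap the first two back, and return the head to square 1. This uses $O(mL^3)$ segments and restores the head bits to $00$.

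*A reset of bit $k$.* Along one segment, turn on $U=h\,n_1$. Here $n_1$ is the number of 1s in the first column of sheet $k$, and $|h|\le1$. Along a second segment, lower the coupling of that sheet from $J$ to $J_0$. Wait for an integer time allowed by Lemma 9(b). Then retrace both segments.

During the wait, let $F_b$ be the free energy of the valley in which sheet $k$ has intended bit $b$. The difference $F_1-F_0$ does not depend on the other bits, because the sheets are uncoupled. It vanishes at $h=0$, and its derivative in $h$ lies between $3L/4-L/4=L/2$ and $L$. We can therefore choose $h$ so that $F_1-F_0=\lambda$.

By Eq. (B3), the Gibbs distribution on the open valley is within $(m+2)e^{-6L}$ of the mixture of the two valley distributions with weights proportional to $e^{-F_b}$. Each valley has probability at least $e^{-L}/3$, so Lemma 9(b) applies when we start from either one. The wait thus performs the reset, with error at most $2e^{-2L}$.

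All Hamiltonians in this protocol have one-site and two-site terms of range at most 2. Changing one site changes the energy by at most $12J+1$, so the rates are at least $\delta$. The whole program uses $O(mTL^3)\le e^{L/5}$ segments, and its duration is $e^{O(L)}$.

### 5. Error and heat

Compare the process with an ideal one. In the ideal process, the intended bits follow the program exactly. Given those bits, the configuration after each wait has exactly the Gibbs distribution restricted to the current valley.

An instantaneous change alters the energy by at most $L^3e^{-L}$. The restricted distribution before the change is then at most twice the one after it, and Lemma 9(a) applies. A switch of description replaces one valley by another for the same Hamiltonian, where each contains the core of the other. By Eq. (B3), this changes the restricted distribution and the free energy by $O(me^{-6L})$.

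Markov evolution does not increase total variation distance, so these errors add. They amount to at most $3e^{-L}$ per segment. After every wait, the actual and ideal distributions are therefore within

$$\epsilon_0=3e^{-4L/5}.$$

This proves the first bound in Eq. (9).

Work is done only during the instantaneous changes. In the ideal process, a change $\Delta H$ costs work $\langle\Delta H\rangle_\mu$ and changes the free energy by $-\ln\langle e^{-\Delta H}\rangle_\mu$. By Jensen's inequality and Hoeffding's lemma, these differ by at most $\frac12\max|\Delta H|^2$.

The changes of free energy along the segments telescope, up to the errors from switches of description. For a gate they sum to $F_*-F_*=0$. For a reset from $b$ to $b'$ they sum to

$$(F_b-F_*)+(F_*-F_{b'})=\lambda(b-b').$$

The ideal expected work is thus $\mathrm{price}(z)+O(L^6e^{-4L/5})$. The actual expected work differs from it by at most $2\epsilon_0L^3e^{L/5}$.

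By the first law, the heat equals the work minus the change in mean energy. All the $\mu_z$ have the same energy, and $0\le H_*\le6JN$, so this change is at most $6JN\epsilon_0$ in absolute value. The total error is $O(L^3e^{-3L/5})\le e^{-L/2}$. ∎

## Appendix C: Proof of Corollary 4

By Theorem 3, it suffices to find a program that maps $x$ to $f(x)$ with error at most $\epsilon/2$, and whose expected price is within $2\epsilon/3$ of $G(x)$. We use the standard fact that gates can add any Boolean function of some bits to another bit, while restoring auxiliary bits to zero [3].

Represent the strings in $\mathcal X\cup f(\mathcal X)$ by distinct nonzero $n$-bit words. By Eq. (1), for each $y\in f(\mathcal X)$ there is a strictly positive distribution $\omega(\cdot|y)$ on $\{0,1\}^n$ such that

$$\omega(x|y)=e^{-G(x)-\epsilon/3}\qquad\text{whenever }x\in\mathcal X\text{ and }f(x)=y.$$

The program writes $y=f(x)$ in a second register, erases $x_n,\dots,x_1$ in that order, and swaps the registers.

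To erase $x_k$, let $r\in(0,1)$ be the probability under $\omega(\cdot|y)$ that bit $k$ equals 1, given the earlier bits $x_{<k}$. This is a function of bits that have not yet been erased. Choose a large integer $M$, and put

$$r_i=i/M,\qquad\lambda(r)=\ln\frac{1-r}{r}.$$

A *reset at level $i$* is a reset with parameter $\lambda(r_i)$, so the new bit has mean $r_i$. Using one auxiliary bit $b$, do the following.

1. For $i=1,\dots,M-1$, reset $b$ at level $i$.
2. For $i=M-1,\dots,1$, reset $b$ at level $i$, swap $b$ with bit $k$ if $r_i\le r$, and reset $b$ at level $i$ again.

The conditional swap is built from gates, so the list of operations does not depend on $x$. For large $M$ we have $r\ge1/M$. Afterwards, $b$ and bit $k$ then each have mean $1/M$.

The bit $b$ starts with mean at most $1/M$. The expected prices of the resets in step 1 cancel those of the first resets in step 2, up to $O(M^{-1}\ln M)$.

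A second reset in step 2 has expected price zero if no swap precedes it. At the first level $i$ with a swap, its expected price is $\lambda(r_i)(x_k-r_i)$. At each later level it is $\lambda(r_i)/M$, because the bit swapped into $b$ has mean $r_{i+1}$. As $M\to\infty$, the total expected price of the erasure therefore tends to

$$\lambda(r)(x_k-r)+\int_0^r\lambda(r')\,dr'=-x_k\ln r-(1-x_k)\ln(1-r)=-\ln\omega(x_k|x_{<k},y).$$

Summing over $k$ gives $-\ln\omega(x|y)=G(x)+\epsilon/3$. The convergence is uniform because $\mathcal X$ is finite, and the error probability is at most $(n+1)/M$. Choose $M$ large, and then choose $L$ large enough for Theorem 3 to apply with $e^{-L/2}\le\epsilon/3$. ∎

## Appendix D: Proof of Theorem 5

Condition 2 plainly implies condition 1.

*Condition 1 implies condition 3.* For each $n$, let $X$ be uniform on two inputs of length $n$ that have different answers. Fano's inequality gives $I(X;Y)>1/20$. By Eq. (2),

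$$\tau\le20\,e^{CL}\big[\max_xQ(x)+N\ln q\big]=2^{O(w)}.$$

A probabilistic TM can sample the background, write the input, and simulate the jump process in time steps of length $\Delta t$, allowing at most one jump per step. The discretization error is $O(\tau N^2\Delta t)$. Choosing $\Delta t$ and the precision of the rates to be $2^{-O(w)}$ makes the total simulation error less than $1/20$. The simulation takes time $2^{O(w)}$ and polynomial space. A constant number of repetitions brings the error below $1/3$.

*Condition 3 implies condition 2.* We use two published results, for a computation with time $T_0$ and space $s_0\ge\log T_0$.

- Nisan's generator [30] replaces its random bits by a stored seed of $O(s_0\log T_0)$ random bits. This changes the acceptance probability by at most $2^{-s_0}$, and the overhead in time and space is polynomial in $s_0$.
- Bennett's simulation [31] turns a deterministic computation into $\mathrm{poly}(T_0,s_0)$ reversible gates on $O(s_0\log T_0)$ bits. The gates add the answer to one bit and restore all the others. They can be listed in time $\mathrm{poly}(T_0,s_0)$ and space $\mathrm{poly}(s_0)$.

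First reduce the error of the TM to $1/10$, and then apply both results. Generate the seed by resets with $\lambda=0$. These use $h=0$, and they have price zero whatever the old values are, so the seed need not be erased between runs. We obtain a program of price zero, with $m=\mathrm{poly}(n)$ and $mT=2^{O(w)}$, which reads the input from its first $n$ bits and writes the answer in its last bit.

Apply Theorem 3 with $L$ equal to a sufficiently large constant multiple of $w(n)$. The error is at most $1/3$, and $|Q(x)|\le e^{-L/2}\le2^{-w(n)}$.

It remains to check uniformity. The protocol is given explicitly in Appendix B. The background is $\mu_{0\cdots0}$, and flipping the tape bits in square $k$ writes $x_k=1$. This background consists of uniform idle bits and independent Ising sheets, each conditioned on its valley.

To sample a sheet, simulate the Metropolis dynamics of one $L\times L$ square. Under detailed balance, $\sigma(p_t)=-\frac{d}{dt}D(p_t\Vert\pi)$, so Theorem 1 shows that the square is within $e^{-L}$ of equilibrium after a time $e^{O(L)}$. Flip the sheet if its majority is 1. By symmetry and Lemma 8, the result is within $O(e^{-L})$ of the required distribution. Sampling all the sheets in this way takes time $2^{O(w)}$ and polynomial space. ∎
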